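# Half of the Optimal Welfare Survives Small Knightian Uncertainty in Combinatorial Auctions with Bounded Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study auctions of $m$ distinct goods to $n$ *Knightian players*. Each player's value for each bundle lies in $[0,1]$ and is known to him only within an additive error $\delta$. In undominated strategies, the VCG mechanism can lose almost all of the social welfare even when $\delta$ is exponentially small in $m$. We ask what fraction of the welfare another mechanism can save.

We prove that some finite probabilistic mechanism guarantees, in expectation, half of the maximum social welfare minus $O\big((\delta\log^2(nm/\delta))^{1/3}\big)$ per player. Throughout the range $n/m\ll\delta\ll1/\log^2m$, one half is exactly the best fraction that finite mechanisms can guarantee with a vanishing error per player, for every number of players $n\ge2$. The proof is non-constructive. The mechanism depends on $\delta$ and is not required to be individually rational.

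# 1 Introduction

Chiesa, Micali and Zhu showed that, with Knightian players, the second-price and Vickrey mechanisms remain nearly efficient in undominated strategies [CMZ12, CMZ15]. For unrestricted combinatorial auctions, they showed that the VCG mechanism may lose $(2^m-3)\delta$ [CMZ14a]. Their instance, taken with $\delta=2^{-m-1}$ and $x=2\delta$, has values in $[0,1]$ and maximum welfare about $1/2$, of which VCG realizes $O(2^{-m})$. They recover near-efficiency by assuming instead that the players minimize regret [CMZ14b].

In this report we assume only that the players avoid dominated strategies, and we let the mechanism vary. Selling all goods as a single lot secures only a $1/n$ fraction of the welfare, and one might expect each further player to make matters worse. We prove that this is not so. For bounded values and $n/m\ll\delta\ll1/\log^2m$, the optimal fraction is $1/2$ for any number of players, up to a vanishing error per player. Our main result is the guarantee, and a short converse shows that its constant is exact.

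The proof borrows several ideas.

- We use the exponential mechanism [MT07] and its truthful prices [HK12].
- Our passage through hierarchies of beliefs [MZ85] combines side bets [CM88], the duality behind cyclic monotonicity [Roc87], and a small-probability strict incentive as in [AM92]. Yamashita [Yam14] relates undominated strategies to Bayesian implementation on arbitrary type spaces.
- The constant $1/2$ comes from comparing two independent samples, as it does for maximal lotteries [Fis84].
- The converse extends the Undominated Intersection Lemma of [CMZ12] from two candidate sets to a long cycle. It ends with a count like the familiar one for hub labels of a path.

The principal new step is Claim 3.1. It builds a slowly growing shortlist of allocations that retains half of the welfare.

# 2 Model

There are $n\ge2$ players and $m\ge2$ goods. An allocation is a partition $A=(A_0,\dots,A_n)$ of $[m]$, in which player $i$ receives $A_i$ and $A_0$ is unsold. The set $\mathcal A$ of allocations satisfies $\log|\mathcal A|\le nm$. Logarithms are natural.

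Valuations are bounded and otherwise unrestricted:
$$\Theta=\{\theta:2^{[m]}\to[0,1]\mid\theta(\varnothing)=0\}.$$
An outcome $(A,P)$ consists of an allocation and non-negative prices, and gives player $i$ utility $U_i(\theta_i,(A,P))=\theta_i(A_i)-P_i$. Lotteries are evaluated in expectation. For $X\in\Delta(\mathcal A)$, we write $X_i$ for the law of $A_i$ and $\theta(X_i)$ for its expected value. The norm $\|\cdot\|$ is the maximum norm.

## 2.1 Knightian Valuation Uncertainty

We use the model of [CMZ14a].

**Definition 2.1.** Player $i$ knows only a non-empty *candidate set* $K_i\subseteq\Theta$ that contains his true valuation. The set is *$\delta$-approximate* if $\|\theta-\theta'\|\le\delta$ for all $\theta,\theta'\in K_i$. A product $K=K_1\times\dots\times K_n$ is $\delta$-approximate if every factor is.

## 2.2 Social Welfare, Mechanisms, and Knightian Dominance

**Social welfare.** For a profile $\theta$, let $\mathrm{SW}(\theta,A)=\sum_i\theta_i(A_i)$ and $\mathrm{MSW}(\theta)=\max_A\mathrm{SW}(\theta,A)$. For a random outcome, $\mathrm{SW}$ denotes expected welfare.

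**Mechanisms.** A *finite mechanism* $M$ gives each player finitely many pure strategies, and maps each strategy profile $s$ to a lottery $M(s)$ over outcomes.

**Undominated strategies.** A mixed strategy $\sigma_i$ *very weakly dominates* $s_i$ for $K_i$ if
$$U_i(\theta_i,M(\sigma_i,s_{-i}))\ge U_i(\theta_i,M(s_i,s_{-i}))\qquad\text{for all }\theta_i\in K_i\text{ and all }s_{-i}.$$
It *dominates* $s_i$ if, in addition, one of these inequalities is strict. We write $\mathsf{UD}_i(K_i)$ for the set of undominated pure strategies, and $\mathsf{UD}(K)=\prod_i\mathsf{UD}_i(K_i)$.

# 3 Result

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n,m\ge2$ and $\delta\in(0,1/2]$, there is a finite probabilistic mechanism $M$ such that, for all $\delta$-approximate $K\subseteq\Theta^n$, all $s\in\mathsf{UD}(K)$ and all $\theta\in K$,*
$$\mathrm{SW}(\theta,M(s))\ \ge\ \tfrac12\,\mathrm{MSW}(\theta)-Cn\Big(\delta\log^2\frac{nm}{\delta}\Big)^{1/3}.$$

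**Theorem 2.** *Let $\delta\in(0,1]$, and let $k$ be an integer with $1\le k\le\min\{n,m\}/2$. For every finite mechanism $M$, there are a $\delta$-approximate $K\subseteq\Theta^n$ consisting of monotone valuations, $s\in\mathsf{UD}(K)$ and $\theta\in K$, such that $\mathrm{MSW}(\theta)=2k$ and*
$$\mathrm{SW}(\theta,M(s))\ \le\ \Big(\frac12+\frac{24k}{\delta m}\Big)\mathrm{MSW}(\theta).$$

**Corollary.** *Let $n,m,\delta$ vary so that $\delta m/n\to\infty$ and $\delta\log^2m\to0$. For values in $[0,1]$, the largest constant $\alpha$ for which finite mechanisms can guarantee $\alpha\,\mathrm{MSW}-o(n)$ in undominated strategies is $1/2$.*

Indeed, in this range $\log(nm/\delta)=O(\log m)$, and Theorem 2 eventually applies with $k=\lfloor n/2\rfloor$. The number of players may be fixed or growing. For fixed $n$, the error term is $o(1)$.

Theorem 1 is an existence result. We do not bound the number of strategies or the size of the prices, and a player's utility may be negative.

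## Proof of Theorem 1

A mechanism is constrained by sequences of strategies in which each dominates its predecessor for a different candidate set. We therefore first study players whose valuations change at random over time. Claims 3.1–3.3 give an allocation rule that respects the resulting constraints. Claim 3.4 turns such rules into an ordinary one-shot mechanism.

After increasing $\delta$ by a factor of at most 2, we may assume that $1/\delta$ is an integer. Put
$$\ell=\log\frac{nm}{\delta},\qquad\kappa=(\delta\ell^2)^{1/3}.$$
We may assume $\kappa\le1/8$, since otherwise the theorem is trivial for $C\ge4$. Put
$$\tau=\frac{\sqrt{32}\,\kappa}{\ell},\qquad R=2\delta+\frac\tau8,\qquad\Lambda=\frac{4n}{\kappa},\qquad\eta=\frac{\delta}{m\Lambda},\qquad\varepsilon=\frac{\delta^3}{8n2^m}.$$
Let $T=2^L$ be the least power of two exceeding $10/\varepsilon$. These choices give
$$\delta\le\kappa,\qquad\tau\le3\kappa,\qquad\kappa(R-2\delta)=4\delta/\tau,\qquad R+2\delta\le\tau/4.\tag{3.1}$$
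Moreover, $\log\Lambda$, $\log(1/\eta)$ and $\log(L+1)$ are all $O(\ell)$. All implied constants are absolute.

### A slowly growing shortlist

Suppose that each player $j$ has a finite rooted tree of depth less than $T$, with a random root-to-leaf path $\gamma_j$. The paths are independent, and every leaf has positive probability. We identify a path with its leaf. For nodes, $g\preceq h$ means that $g$ is $h$ or an ancestor of $h$. Tuples of nodes are compared coordinatewise.

Suppose also that each node $x$ carries a valuation $c_x\in\Theta$, a number $a_x\in[0,\Lambda]$, and a real function $\xi_x$ on bundles, such that:

- $a$ is non-decreasing along paths;
- for each bundle $S$, the process $\xi(S)$ is a submartingale along $\gamma_j$;
- $|\xi_x(S)-c_x(S)-a_x|\le4\delta$ for all $x$ and $S$.

For a tuple of nodes $h$, write $c_h=(c_{h_1},\dots,c_{h_n})$. For weights $\omega:\mathcal A\to\mathbb R_{>0}$ and $v\in\Theta^n$, write
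$$Z_\omega(v)=\sum_A\omega(A)e^{\mathrm{SW}(v,A)/\tau},\qquad|\omega|=\sum_A\omega(A).$$

**Claim 3.1.** *For every distribution $\mu$ over tuples of nodes, there are positive weights $\omega_h$, one for each tuple $h$, such that:*

1. *$\omega_g\le\omega_h$ pointwise whenever $g\preceq h$;*
2. *$\mathbb E_{\gamma_i}\,\omega_{(\gamma_i,h_{-i})}\le2\,\omega_{(\mathrm{root}_i,h_{-i})}$ pointwise, for all $i$ and $h_{-i}$;*
3. *$\displaystyle\mathbb E_{h\sim\mu}\Big[\tau\log\frac{Z_{\omega_h}(c_h)}{|\omega_h|}\Big]\ge\frac12\,\mathbb E_{h\sim\mu}\mathrm{MSW}(c_h)-O(n\kappa)$.*

*Proof.* We start with two tools and a benchmark.

**Envelopes.** For a function $f\ge0$ on tuples of leaves, define
$$f^*(h)=\max_{g\preceq h}\Big(\mathbb E\big[\sqrt{f(\gamma)}\,\big|\,g\preceq\gamma\big]\Big)^2.$$
This function is non-decreasing in $h$. If $\mathcal M_j$ is Doob's maximal operator in coordinate $j$, then $\sqrt{f^*}\le\mathcal M_1\cdots\mathcal M_n\sqrt f$ on tuples of leaves. Applying Doob's $L^2$ inequality $n$ times, as in [Cai70], gives
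$$\mathbb Ef^*(\gamma)\le4^n\,\mathbb Ef(\gamma).\tag{3.2}$$
Let $\mathbb P_h$ be the law of $\gamma$ given $h\preceq\gamma$. For every law $\nu$ on extensions of $h$ at which $f$ is positive, Jensen's inequality gives
$$\log f^*(h)\ge\mathbb E_\nu\log f-2\,\mathrm{KL}(\nu\,\|\,\mathbb P_h).\tag{3.3}$$

**Preservation.** Say that $\gamma\succeq h$ *preserves $A$ from $h$* if $\xi_x(A_j)\ge\xi_{h_j}(A_j)-\eta$ for every $j$ and every node $x$ with $h_j\preceq x\preceq\gamma_j$.

The values of $\xi$ lie in an interval of length at most $\Lambda+2$. Let $p$ be the $\mathbb P_h$-probability that coordinate $j$ never violates the condition. Stopping at the first violation gives $0\le p(\Lambda+2)-(1-p)\eta$. By independence,
$$\mathbb P_h(\gamma\text{ preserves }A\text{ from }h)\ge q^n,\qquad\text{where }q=\frac{\eta}{\Lambda+3}.\tag{3.4}$$

**The benchmark.** Let $\Gamma$ be the supremum of $\mathbb E_{h\sim\mu}\log w(h)$ over all positive non-decreasing functions $w$ with $\mathbb Ew(\gamma)\le1$. It is finite because all leaves have positive probability. Fix such a $w$ with $\mathbb E_\mu\log w\ge\Gamma-1$.

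**Step 1: rounding the nodes down.** Draw $h\sim\mu$, and let $A^*(h)$ be an optimal allocation for $c_h$. Round $c_{h_j}(A_j^*(h))$ and $a_{h_j}$ down to multiples $r_j$ and $b_j$ of $\eta$. The vector $z=(r_j,b_j)_j$ has $e^{O(n\ell)}$ possible values. Next, draw $\tilde\gamma$ from $\mathbb P_h$ conditioned on preserving $A^*(h)$ from $h$.

Given $(\tilde\gamma,z)$, consider the conditional law of the depth of $h_j$. Start from $\{0,\dots,T-1\}$, and repeatedly halve every interval that has more than one point and mass greater than $\eta$. Call the final intervals *cells*. At most $1/\eta$ intervals are halved on each of $L$ levels, so there are at most $1+L/\eta$ cells. Let $g_j\preceq h_j$ be the node whose depth is the first point of the cell containing the depth of $h_j$.

Given $\tilde\gamma$, the tuple $g$ ranges over a set $\mathcal G(\tilde\gamma)$ of size at most $N_0=e^{O(n\ell)}$. We let this set be empty for impossible values of $\tilde\gamma$. Given $h$, the tuple $g$ has at most $(L+1)^n$ values, because each depth is rounded down to a multiple of a power of two.

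For every tuple $g$, define
$$f_g(\gamma)=w(\gamma)\,\mathbf 1[g\in\mathcal G(\gamma)]/N_0.$$
Then $\sum_g\mathbb Ef_g(\gamma)\le1$. Apply (3.3) with $\nu$ the law of $\tilde\gamma$ given $(h,g)$. By the chain rule and (3.4), the average divergence is
$$\mathbb E_h\mathrm{KL}\big(\mathrm{law}(\tilde\gamma\mid h)\,\|\,\mathbb P_h\big)+I(\tilde\gamma;g\mid h)\le n\log(1/q)+n\log(L+1).$$
Since $f_g(\tilde\gamma)\ge w(h)/N_0$, we obtain
$$\mathbb E\log f_g^*(h)\ge\Gamma-O(n\ell).\tag{3.5}$$

**Step 2: rounding retains half of the welfare.** For $g\preceq h$, let
$$W_{g,h}(A)=\sum_j\ \min_{g_j\preceq x\preceq h_j}\xi_x(A_j).$$
Condition on $(\tilde\gamma,z)$, and let $h'$ be a conditionally independent copy of $h$. Then $h'$ has the same vector $z$, and $\tilde\gamma$ preserves $A^*(h')$ from $h'$.

Consider the $j$-th term of $W_{g,h}(A^*(h'))$. It is always at least $a_{g_j}-4\delta$. If $h'_j\preceq g_j$, it is at least $r_j+b_j-4\delta-\eta$. In all cases, therefore, it is at least
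$$b_j-4\delta-\eta+r_j\mathbf 1[h_j'\preceq g_j]-\Lambda\,\mathbf 1[a_{g_j}<b_j].$$

By symmetry, $h'_j\preceq h_j$ with probability at least $1/2$. The two depths share a cell of more than one point with probability at most $\eta$. Hence $h'_j\preceq g_j$ with probability at least $1/2-\eta$.

Every possible $h_j$ satisfies $a_{h_j}\ge b_j$. Thus $a_{g_j}<b_j$ can occur only in the first cell of positive mass, and only if that cell has more than one point. This event has probability at most $\eta$.

Summing over $j$, removing the conditioning and using $\eta\Lambda\le\delta$, we get
$$\mathbb E\Big[\max_AW_{g,h}(A)-\sum_ja_{h_j}\Big]\ge\tfrac12\,\mathbb E\,\mathrm{MSW}(c_h)-O(n\delta).\tag{3.6}$$

**Step 3: from nodes to allocations.** Let $\pi_{g,h}$ be the distribution on $\mathcal A$ proportional to $e^{W_{g,h}/\eta}$. Define
$$F_A(\gamma)=\sum_{g\preceq\gamma}f_g^*(\gamma)\,\pi_{g,\gamma}(A).$$
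Two applications of (3.2) give $\sum_A\mathbb EF_A^*(\gamma)\le16^n$.

Suppose that $g\preceq h$ and that $\gamma$ preserves $A$ from $h$. Then $W_{g,\gamma}(A)\ge W_{g,h}(A)-n\eta$, while $W_{g,\gamma}\le W_{g,h}$ on all allocations. Hence $\pi_{g,\gamma}(A)\ge e^{-n}\pi_{g,h}(A)$. By (3.4) and the monotonicity of $f_g^*$,
$$F_A^*(h)\ge q^{2n}e^{-n}f_g^*(h)\,\pi_{g,h}(A)\qquad\text{for all }A\text{ and all }g\preceq h.\tag{3.7}$$

Now set
$$\omega_h(A)=\frac1{|\mathcal A|}+\sum_{I\subseteq[n]}\mathbb E\,F_A^*(h_I,\gamma_{-I}),$$
where the coordinates outside $I$ are filled with fresh random paths. Property 1 is immediate. For property 2, note that averaging over $\gamma_i$ turns the term of each $I\ni i$ into the term of $I\setminus\{i\}$, and leaves the other terms unchanged.

For property 3, observe that $\mathbb E|\omega_\gamma|\le1+32^n$. So $|\omega_h|/(1+32^n)$ is admissible in the definition of $\Gamma$, and
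$$\mathbb E_\mu\log|\omega_h|\le\Gamma+O(n).$$
Combining this with (3.5), (3.7) and Jensen's inequality, the benchmark $\Gamma$ cancels:
$$\mathbb E\Big[\tau\log\frac{Z_{\omega_h}(c_h)}{|\omega_h|}\Big]\ge\mathbb E\,\mathrm{SW}(c_h,\pi_{g,h})-O(n\tau\ell).$$
We have $\mathrm{SW}(c_h,A)\ge W_{g,h}(A)-\sum_ja_{h_j}-4n\delta$. Also, the mean of $W_{g,h}$ under $\pi_{g,h}$ is within $\eta\log|\mathcal A|\le n\delta$ of its maximum. Property 3 now follows from (3.6), since $\tau\ell=O(\kappa)$. $\square$

### Choosing from the shortlist

Let $\psi(D)=(1-\kappa)D+\kappa D^2/2$. Given positive weights $\omega$ and $v\in\Theta^n$, put
$$D_i=\tau\log\frac{Z_\omega(v)}{Z_\omega(0,v_{-i})}\in[0,1].$$
Define the lottery $X^\omega(v)$ as follows. Draw $A$ with probability proportional to $\omega(A)e^{\mathrm{SW}(v,A)/\tau}$. Then give each player $i$ his bundle with probability $\psi'(D_i)\in[1-\kappa,1]$, and nothing otherwise.

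The expected welfare of the first draw equals $\tau\log(Z_\omega(v)/|\omega|)$ plus $\tau$ times its divergence from $\omega/|\omega|$. Therefore
$$\mathrm{SW}(v,X^\omega(v))\ge\tau\log\frac{Z_\omega(v)}{|\omega|}-n\kappa.\tag{3.8}$$

Fix a player $i$. For $\theta\in\Theta$, define
$$u(\theta;v,\omega)=\psi(D_i)+(\theta-v_i)(X_i^\omega(v))\in[-1,2].$$
This is his utility at the notional price $v_i(X_i^\omega(v))-\psi(D_i)\in[-1,1]$.

A *label* is a valuation in $\Theta$ whose values are multiples of $\delta$. Let $\mathcal C$ be the set of labels, and let $B(c)=\{\theta\in\Theta:\|\theta-c\|\le2\delta\}$. To *clip $v_i$ around $c$* is to replace each $v_i(S)$ by the nearest point of $[c(S)-R,c(S)+R]$. The result stays in $\Theta$.

**Claim 3.2.** *Let $\theta\in B(c)$.*

*(a) Clipping $v_i$ around $c$ does not decrease $u(\theta;v,\omega)$.*

*(b) If $\|v_i-c\|\le R$ and $\omega'\ge\omega$, then*
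$$u(\theta;v,\omega')-u(\theta;v,\omega)\ge-2\tau\log\frac{Z_{\omega'}(0,v_{-i})}{Z_\omega(0,v_{-i})}.$$

*Proof.* Let $x_S$ be the probability that the first draw has $A_i=S$. Put $y=v_i-\theta$ and $\bar y=\sum_Sx_Sy(S)$. Then $u=\psi(D_i)-\psi'(D_i)\bar y$.

(a) For $S\ne\varnothing$, the derivatives of $D_i$ and $\bar y$ with respect to $v_i(S)$ are $x_S$ and $x_S+x_S(y(S)-\bar y)/\tau$. Thus
$$\frac{\partial u}{\partial v_i(S)}=-x_S\Big[\Big(\frac{\psi'(D_i)}\tau-\kappa\Big)\big(y(S)-\bar y\big)+\kappa\,y(S)\Big],$$
where $0\le\psi'(D_i)/\tau-\kappa\le1/\tau$.

Move the report along $\min\{v_i,c+\lambda\}$ as $\lambda$ decreases from $1$ to $R$. A coordinate being lowered has $y(S)\ge\lambda-2\delta$, whereas $\bar y\le\lambda+2\delta$. Its bracket is therefore at least $-4\delta/\tau+\kappa(R-2\delta)=0$, so $u$ does not decrease.

Then move the resulting report along $\max\{v_i,c-\lambda\}$ in the same way. A coordinate being raised has $y(S)\le-\lambda+2\delta$, whereas $\bar y\ge-\lambda-2\delta$. Its bracket is at most $0$, so again $u$ does not decrease.

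(b) Interpolate linearly from $\omega$ to $\omega'$. Let $\alpha,\alpha_0\ge0$ be the derivatives of $\log Z(v)$ and $\log Z(0,v_{-i})$. Then $\dot D_i=\tau(\alpha-\alpha_0)$. The derivative of $\bar y$ is $\alpha$ times a difference of two averages of $y$. Since $\|y\|\le\tau/4$ by (3.1), its absolute value is at most $\tau\alpha/2$. As $\psi'(D_i)-\kappa\bar y\in[1/2,2]$,
$$\dot u\ge\big(\psi'(D_i)-\kappa\bar y\big)\tau(\alpha-\alpha_0)-\tau\alpha/2\ge-2\tau\alpha_0.$$
Integrating proves (b). $\square$

### Allocating along histories

A *history* is a sequence of between $1$ and $T$ labels. For a history $h$, let $c_h$ be its last label, and let $h^-$ be $h$ without that label. A *rule* $X$ maps $n$-tuples of histories to $\Delta(\mathcal A)$. When $h_i$ has length at least 2, define the *gain*
$$G_i(h)=\min_{\theta\in B(c_{h_i})}\big[\theta(X_i(h))-\theta(X_i(h_i^-,h_{-i}))\big].$$
It lies in $[-1,1]$ and is concave in $X$.

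**Claim 3.3.** *There is an absolute constant $C_1$ such that, for all full-support distributions $\rho_1,\dots,\rho_n$ on $\mathcal C^T$, some rule $X$ satisfies*
$$\mathrm{SW}(c_h,X(h))\ge\tfrac12\mathrm{MSW}(c_h)-C_1n\kappa\qquad\text{for all }h,\tag{3.9}$$
$$\mathbb E\sum_{k=2}^TG_i(h^k,h_{-i})\ge-7\qquad\text{for all }i\text{ and }h_{-i}.\tag{3.10}$$
*Here $h^k$ is the prefix of length $k$ of a sample from $\rho_i$.*

*Proof.* The rules satisfying (3.10) form a compact convex set. By the minimax theorem, it suffices to fix a distribution $\mu$ over tuples of histories, and to find such a rule satisfying (3.9) on average over $\mu$. We mix two rules.

**A rule that accumulates gain.** Fix $i$. For a single history $h$, let $h^+$ be its random one-step extension under $\rho_i$. Define $V_S(h)=0$ at length $T$, and otherwise
$$V_S(h)=\max_{S'}\Big\{-4\delta\,\mathbf 1[S'\ne S]+\mathbb E\big[c_h(S')-c_{h^+}(S')+V_{S'}(h^+)\mid h\big]\Big\}.$$
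This is the best expected profit from betting on falls in value, one bundle at a time, with a fee for switching. Clearly $|V_S-V_\varnothing|\le4\delta$.

Set $a_h=0$ at length 1, and define
$$a_{h^+}=a_h+V_\varnothing(h)-\mathbb E[V_\varnothing(h^+)\mid h],\qquad\xi_h(S)=c_h(S)-V_S(h)+V_\varnothing(h)+a_h.$$
Taking $S'=S$ in the recursion shows that $\xi(S)$ is a submartingale. Taking $S'=S=\varnothing$ shows that $a$ is non-decreasing. Put $\bar a_i=\mathbb Ea_{h^T}=\mathbb EV_\varnothing(h^1)$.

Let $S_1,\dots,S_{T-1}$ be the successive maximizers along $h^1,h^2,\dots$, starting from $S_0=\varnothing$, and let $S_T=S_{T-1}$. Giving $S_k$ to player $i$ at $h^k$ has gain at least
$$c_{h^k}(S_k)-c_{h^k}(S_{k-1})-4\delta\,\mathbf 1[S_k\ne S_{k-1}].$$
Summation by parts shows that the expected total gain is at least $\bar a_i-1$.

Let $X'$ be the rule that picks a player uniformly at random and serves only him, in this way. Its expected total gain for $i$ is at least $(\bar a_i-1)/n$.

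**A rule that produces welfare.** In the forest of each player's histories, cut every edge along which $\lfloor a/\Lambda\rfloor$ changes. Siblings have the same value of $a$, so each node keeps either all or none of its children. Each resulting tree therefore inherits a random path. It satisfies the hypotheses of Claim 3.1 once a multiple of $\Lambda$ is subtracted from $a$ and $\xi$.

For every tuple of trees, apply Claim 3.1 to $\mu$ conditioned on that tuple. If the tuple has probability zero, use constant weights. This defines $\omega_h$ for all $h$.

For a single history $h$, let $v_h=c_h$ at length 1. Otherwise obtain $v_h$ by clipping $v_{h^-}$ around $c_h$. For a tuple $h$, define
$$X''(h)=X^{\omega_h}(v_{h_1},\dots,v_{h_n}).$$
Each $v_{h_j}$ is within $R=O(\kappa)$ of $c_{h_j}$. By (3.8) and property 3, the average welfare of $X''$ under $\mu$ is at least $\frac12\mathbb E_\mu\mathrm{MSW}(c_h)-O(n\kappa)$.

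To bound its gains, fix $i$ and $h_{-i}$. Each gain is a change in $u$, evaluated at the minimizing $\theta$, plus a change in the notional price. The price changes telescope to at least $-2$. A step from one tree to another changes $u$ by at least $-3$.

For a step inside a tree, first clip the report and then increase the weights. By Claim 3.2, the changes in $u$ during a visit to one tree sum to at least
$$-2\tau\log\frac{Z_{\omega_{(\mathrm{leaf},h_{-i})}}(0,v_{-i})}{Z_{\omega_{(\mathrm{root},h_{-i})}}(0,v_{-i})}.$$
Given that the tree is entered, property 2 and Jensen's inequality bound the expectation of this quantity below by $-2\tau\log2\ge-1$. At most $1+a_{h^T}/\Lambda$ trees are visited. So the expected total gain of $X''$ is at least $-6-4\bar a_i/\Lambda$.

**The mixture.** Take $X=\kappa X'+(1-\kappa)X''$. This costs at most a further $n\kappa$ in welfare. By concavity and the choice of $\Lambda$, the expected total gain for $i$ is at least
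$$\frac\kappa n(\bar a_i-1)-6-\frac{4\bar a_i}\Lambda\ge-7.\qquad\square$$

### From histories to a finite mechanism

**Claim 3.4.** *There is a finite mechanism $M'$, in which every strategy $s_i$ carries a label $c(s_i)$, such that:*

*(a) $\mathrm{SW}(c(s),M'(s))\ge\frac12\mathrm{MSW}(c(s))-C_1n\kappa-\varepsilon$ for every profile $s$;*

*(b) for all $i$, $s_i$ and $c\in\mathcal C$, some mixture $\sigma_i$ of strategies with label $c$ satisfies*
$$U_i(\theta,M'(\sigma_i,s_{-i}))\ge U_i(\theta,M'(s_i,s_{-i}))-2\varepsilon\qquad\text{for all }\theta\in B(c)\text{ and all }s_{-i}.$$

*Proof.* We use the standard space of belief hierarchies [MZ85], with weak topologies throughout. Let $\mathcal T_0$ be a point, and let
$$\mathcal T_{k+1}=\{(c,\beta):c\in\mathcal C,\ \beta\in\Delta(B(c)\times\mathcal T_k^{n-1})\}.$$
Let $\mathcal T$ be the inverse limit under the natural projections. It is compact and metrizable. By Kolmogorov's extension theorem, there is a continuous map $t\mapsto(c(t),\beta(t))$ from $\mathcal T$ onto the set of all pairs $(c,\beta)$ with $\beta\in\Delta(B(c)\times\mathcal T^{n-1})$. Write $b(t)$ for the marginal of $\beta(t)$ on $\mathcal T^{n-1}$.

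We seek continuous maps $x:\mathcal T^n\to\Delta(\mathcal A)$ and $p_i:\mathcal T^n\to\mathbb R$ such that
$$\mathrm{SW}(c(\mathbf t),x(\mathbf t))-\tfrac12\mathrm{MSW}(c(\mathbf t))+C_1n\kappa+\varepsilon>0\tag{3.11}$$
for all $\mathbf t\in\mathcal T^n$, and
$$\mathbb E_{(\theta,t_{-i})\sim\beta(t)}\big[\theta(x_i(t,t_{-i}))-\theta(x_i(t',t_{-i}))-p_i(t,t_{-i})+p_i(t',t_{-i})\big]+\varepsilon>0\tag{3.12}$$
for all $i$ and all $t,t'\in\mathcal T$.

**Separation.** Suppose that no such maps exist. The left sides are continuous functions on compact spaces, and they are affine in $(x,p)$. Their attainable tuples thus form a convex set that misses the open cone of strictly positive functions.

By the Hahn–Banach and Riesz theorems, there are finite non-negative measures $\mu$ on $\mathcal T^n$ and $\Phi_i$ on $\mathcal T^2$, not all zero, with the following property. For every continuous $(x,p)$, the integrals of the left sides against these measures sum to at most zero.

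Since $p_i$ can be scaled by any real number, its contribution must vanish. Prices that depend only on the player's own type show that the two marginals of $\Phi_i$ agree.

Next, for a continuous $\varphi$ on $\mathcal T^{n-1}$, put $e(t)=\int\varphi\,db(t)$ and take $p_i(t,t_{-i})=(\varphi(t_{-i})-e(t))^2$. Its contribution is $\int(e(t)-e(t'))^2\,d\Phi_i$. Letting $\varphi$ range over a countable dense set shows that $b(t)=b(t')$ almost everywhere under $\Phi_i$.

**Building histories.** Normalize $\Phi_i$ to a probability measure $\hat\Phi_i$. If $\Phi_i=0$, use a point mass on the diagonal instead. Let $Q_i(t,\cdot)$ be a regular conditional law of $t'$ given $t$.

Draw $Y_T$ from the common marginal, and then draw $Y_{k-1}\sim Q_i(Y_k,\cdot)$ for $k=T,\dots,2$. Each pair $(Y_k,Y_{k-1})$ has law $\hat\Phi_i$. Almost surely, all the $b(Y_k)$ equal a common value $b$.

Fix a finite set of full-support laws on $\mathcal C^T$ that is $1/T$-dense in total variation. Choose $\rho_i(b)$ from this set, measurably in $b$, within distance $1/T$ of the conditional law of $(c(Y_1),\dots,c(Y_T))$ given $b$. For every tuple of laws from the finite set, fix a rule from Claim 3.3.

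Define a Borel map $x(\mathbf t)$ by the following experiment. Independently for each $j$, pick $k$ uniformly from $[T]$ and run $Q_j$ for $k-1$ steps from $t_j$. Record the labels in reverse order, obtaining a history $h_j$ that ends in $c(t_j)$. Apply to these histories the rule for $(\rho_j(b(t_j)))_j$. By (3.9), the left side of (3.11) is everywhere at least $\varepsilon$.

**The contradiction.** Let $(t,t')\sim\hat\Phi_i$ and $(\theta,t_{-i})\sim\beta(t)$, and consider
$$\mathbb E\big[\theta(x_i(t,t_{-i}))-\theta(x_i(t',t_{-i}))\big].\tag{3.13}$$
Each of its two terms is an average over the $T$ possible lengths of $i$'s history. For $k\ge2$, pair length $k$ in the first term with length $k-1$ in the second, and realize $(t,t')$ as $(Y_k,Y_{k-1})$. The two histories are then $h^k$ and $h^{k-1}$, the prefixes of $(c(Y_1),\dots,c(Y_T))$.

Both terms use the same rule, because $b(t)=b(t')$. Since $\theta\in B(c(t))$, their difference is at least $G_i(h^k,h_{-i})$.

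Given the whole chain, $t_{-i}$ has law $b$, whatever $k$ is. Hence, given $b$, the chosen rule and the opponents' histories are independent of the chain, with a law that does not depend on $k$. So (3.10) applies, at an additional cost of at most $2$ for replacing the true conditional law by $\rho_i(b)$. The two unpaired terms contribute at least $-1$. Therefore (3.13) is at least $-10/T>-\varepsilon$.

With $p=0$, the sum of the integrals is thus strictly positive. Continuous maps into $\Delta(\mathcal A)$ are $L^1$-dense among Borel ones, for any finite Borel measure on $\mathcal T^n$. Apply this to the sum of $\mu$ and the laws of $(t,t_{-i})$ and $(t',t_{-i})$ over all $i$. The sum of the integrals then stays positive for some continuous $x$, a contradiction. Hence (3.11) and (3.12) have a solution.

**Discretization.** By uniform continuity, there is a finite $\mathcal S\subset\mathcal T$ with the following property. Every $t$ can be replaced by some $\hat t\in\mathcal S$ with the same label, changing the reporting player's utility by at most $\varepsilon$ for every valuation and every $t_{-i}$.

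Let $M'$ be $(x,p)$ restricted to $\mathcal S^n$, with a constant added to make all prices non-negative. Part (a) follows from (3.11).

For part (b), take any distribution $\beta$ over pairs consisting of a vertex of $B(c)$ and a profile $s_{-i}$. Choose $t$ with $(c(t),\beta(t))=(c,\beta)$. By (3.12), the expected utility of $\hat t$ under $\beta$ is at least that of $s_i$ minus $2\varepsilon$. The minimax theorem now gives $\sigma_i$. $\square$

### The mechanism

With probability $1-\delta$, the mechanism $M$ runs $M'$. Otherwise, it picks a player $i$ and a bundle $S$ uniformly at random. Writing $c=c(s_i)$, it charges $i$ the price $c(S)^2/2$ and gives him $S$ with probability $c(S)$. The other players receive and pay nothing. This second branch contributes
$$\frac{\delta}{2n2^m}\sum_S\big[\theta(S)^2-(\theta(S)-c(S))^2\big]\tag{3.14}$$
to the utility of a player with valuation $\theta$ and label $c$.

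Let $K_i$ be $\delta$-approximate. Rounding the midpoint of its range on each bundle gives a label $c^\circ$ within $\delta$ of every $\theta\in K_i$.

Suppose that $\|c(s_i)-c^\circ\|>\delta$. Let $c$ be the label obtained by moving each coordinate of $c(s_i)$ to the nearest point within $\delta$ of $c^\circ$. Then $K_i\subseteq B(c)$. For every $\theta\in K_i$, this move increases no squared error in (3.14), and it decreases one by at least $\delta^2$. So (3.14) rises by at least $4\varepsilon$. The mixture $\sigma_i$ of Claim 3.4(b) loses at most $2\varepsilon$ in $M'$. It therefore dominates $s_i$ in $M$.

Consequently, the label of every undominated strategy is within $2\delta$ of every candidate valuation. For $s\in\mathsf{UD}(K)$ and $\theta\in K$, Claim 3.4(a) gives
$$\mathrm{SW}(\theta,M(s))\ge\tfrac12\mathrm{MSW}(\theta)-C_1n\kappa-\varepsilon-O(n\delta).$$
The total error is $O(n\kappa)$, which proves Theorem 1. ∎

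## Proof of Theorem 2

Form $k$ disjoint pairs of players. Every other player has candidate set $\{0\}$ and plays a fixed undominated strategy.

Let $J=\lfloor m/(2k)\rfloor\ge m/(4k)$ and $N=2^J$. Give each pair its own block of $2J$ goods, and choose distinct $J$-element subsets $S_1,\dots,S_N$ of the block. The two players ignore goods outside their block, so we identify a bundle with its intersection with the block.

For $x\in\{0,\dots,N\}$, the first player's candidate set $K(x)$ consists of all valuations that have

- a value in $[1-\delta,1]$ on each $S_a$ with $a\le x$,
- value $1$ on the proper supersets of these sets, and
- value $0$ elsewhere.

For $y\in\{0,\dots,N\}$, the second player's set $K'(y)$ is defined in the same way from the complements $\overline{S_a}$ in the block, with $a>y$. All these valuations are monotone. Both players obtain positive value exactly when they receive $(S_a,\overline{S_a})$ for some $a$ with $y<a\le x$.

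**Claim 3.5.** *The first player has mixed strategies $\sigma_x$, supported on $\mathsf{UD}(K(x))$, with the following property. Against any fixed distribution of the opponents' strategies, let $r_x(a)$ be the probability that $\sigma_x$ wins exactly $S_a$. Then*
$$\sum_a\max_{x\ge a}r_x(a)\le2/\delta.$$

*Proof.* Every pure strategy is very weakly dominated, for $K(x)$, by a mixture of undominated ones. To see this, consider the mixtures that very weakly dominate it. Among them, maximize the sum of the utilities over all vertices of $K(x)$ and all opposing profiles. If the maximizer used a dominated strategy, replacing that strategy would increase the sum.

These replacements define one stochastic matrix for each $x$. Let $\sigma_0$ be a stationary distribution of their product in the order $1,\dots,N,0$, and let $\sigma_1,\dots,\sigma_N$ be its successive images. Then $\sigma_x$ very weakly dominates $\sigma_{x-1}$ for $K(x)$. Also, $\sigma_0$ very weakly dominates $\sigma_N$ for $K(0)=\{0\}$.

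Let $X_x$ be the player's lottery under $\sigma_x$. Adding the dominance inequalities cancels the prices:
$$\sum_{x=1}^N\big[\theta_x(X_x)-\theta_x(X_{x-1})\big]\ge0\qquad\text{for all choices of }\theta_x\in K(x).$$
Let $c_x$ be the least element of $K(x)$. Since $c_x$ is non-decreasing in $x$ and $c_0=0$, summation by parts gives $\sum_x[c_x(X_x)-c_x(X_{x-1})]\le1$.

Obtain $\theta_x$ from $c_x$ by adding $\delta$ on those $S_a$ with $a\le x$ and $r_{x-1}(a)>r_x(a)$. It follows that
$$\sum_x\sum_{a\le x}\big(r_{x-1}(a)-r_x(a)\big)^+\le1/\delta.$$
Finally, $\max_{x\ge a}r_x(a)\le r_N(a)+\sum_{x>a}(r_{x-1}(a)-r_x(a))^+$. Summing over $a$ gives at most $1+1/\delta\le2/\delta$. $\square$

With the order reversed, the claim also gives strategies $\sigma'_y$ for the second player. Independently for each pair, draw $0\le y<x\le N$ with probability proportional to $1/(x-y)$, and let the pair play $(\sigma_x,\sigma'_y)$. By Chebyshev's sum inequality, the normalizing constant is
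$$\sum_{d=1}^N\frac{N+1-d}{d}\ge\frac{N+1}2\sum_{d=1}^N\frac1d\ge\frac{NJ}3.$$

Fix one pair, and average over the play of all the others. Let $\alpha_y(a)$ be the maximum, over $x\ge a$, of the probability that the first player wins $S_a$. Let $\beta_x(a)$ be the maximum, over $y<a$, of the probability that the second wins $\overline{S_a}$. By Claim 3.5, each $\alpha_y$ and each $\beta_x$ sums to at most $2/\delta$.

Given $(x,y)$, both players obtain positive value with probability at most $\sum_{y<a\le x}\min\{\alpha_y(a),\beta_x(a)\}$. Bound this minimum by $\alpha_y(a)$ when $x-a<a-y$, and by $\beta_x(a)$ otherwise.

For fixed $(y,a)$, the first case covers at most $a-y$ values of $x$, each of weight at most $1/(a-y)$. For fixed $(a,x)$, the second covers at most $x-a$ values of $y$, each of weight at most $1/(x-a+1)$. Hence
$$\sum_{y<a\le x}\frac{\min\{\alpha_y(a),\beta_x(a)\}}{x-y}\le\sum_{y=0}^{N-1}\sum_a\alpha_y(a)+\sum_{x=1}^N\sum_a\beta_x(a)\le\frac{4N}\delta,$$
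where the first sum is over all triples $(y,a,x)$. So both members of the pair obtain positive value with probability at most $12/(\delta J)\le48k/(\delta m)$.

Let each true valuation be the greatest element of its candidate set. Since $y<x$ in every pair, the maximum social welfare is always $2k$. The expected realized welfare is at most $k(1+48k/(\delta m))$. Some realization of the candidate sets and of the pure undominated strategies does no better than this average, which proves Theorem 2. ∎
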